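# Sharp Limits on Moment-Based Surrogate Estimating Equations for the Generalized Pareto Distribution with Vanishing Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncating the likelihood equations of the generalized Pareto distribution gives an estimator that uses only the sample minimum and a few sample moments. Teplitsky and Zimmerman (2026) show that three moments bring it within $O_{\mathbb P}(\xi_n^2)$ of the maximum likelihood estimator as the shape $\xi_n$ vanishes. We determine how far this can be improved, assuming throughout that $\xi_n\to0$ and $\xi_n\ge n^{-\gamma}$ for some $\gamma<1/2$. With the same statistics, a rational formula makes the discrepancy in the shape asymptotically normal with standard deviation $18\xi_n^2/\sqrt n$, and no function of those statistics does better. We find the sharp constant for any number $K\ge2$ of moments up to a fixed proper fraction of $(1-n^{-\xi_n/2})/(2\xi_n)$. For all $2\le K=O(\log n)$, we find the optimal discrepancy up to a factor $n^{o(1)}$. Finally, truncation itself, even at an order chosen from the data, can match maximum likelihood on the $\sqrt n$ scale if and only if $n\xi_n^{-5}4^{-1/\xi_n}\to0$.

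## 1 Introduction

A surrogate estimating equation replaces an equation that is hard to solve by a simpler one with a nearby root. Teplitsky and Zimmerman (2026) bound the distance between the two roots when the true parameter drifts toward a limiting value. They ask how far their rate conditions can be relaxed, and whether the roots agree beyond first order. A complete answer requires lower bounds.

In their iid gamma, zeta, and von Mises examples, the surrogate is built from a sufficient statistic, so it discards no information. The generalized Pareto distribution (GPD) is different. Truncation compresses the data into the minimum and the first few moments $M_1,M_2,\ldots$ of the excesses over it, and these do not determine the maximum likelihood estimator (MLE).

In this paper, we find how closely these statistics determine the MLE when the shape $\xi_n$ tends to zero, subject to $\xi_n\ge n^{-\gamma}$ for some $\gamma<1/2$. The lower bounds apply to every function of the statistics, including every bias correction or resummation of a truncated equation.

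The case of three moments illustrates the results. The estimator of Teplitsky and Zimmerman (2026, Section 4.3) is within $O_{\mathbb P}(\xi_n^2)$ of the MLE $\hat\xi_n$, and they prove first-order equivalence when $n^{-1/2}\ll\xi_n\ll n^{-1/4}$. Start instead from the moment estimators of Hosking and Wallis (1987),
$$
\xi^\circ=\frac{M_2-2M_1^2}{2(M_2-M_1^2)},\qquad \sigma^\circ=(1-\xi^\circ)M_1,\tag{1}
$$
and set
$$
D=\frac{(1-\xi^\circ)(1-2\xi^\circ)(1-3\xi^\circ)M_3}{6(\sigma^\circ)^3}-1,\qquad
\xi_n^\dagger=\xi^\circ-4\xi^\circ(1-7\xi^\circ)D.\tag{2}
$$
We show that
$$
\frac{\sqrt n}{18\xi_n^2}(\xi_n^\dagger-\hat\xi_n)\xrightarrow{d}\mathcal N(0,1),
$$
and that neither the rate nor the constant can be improved using the same statistics.

More generally, with $K$ moments the optimal standard deviation is
$$
\frac{K\,K!\,\xi_n^{K-1}}{\sqrt n\prod_{j<K}(1-j\xi_n)},
$$
provided that $K\ge2$ stays below a fixed proper fraction of $K_n^*=(1-n^{-\xi_n/2})/(2\xi_n)$ (Theorem 1). When $\xi_n\log n\to0$, this critical order is about $\frac14\log n$. Beyond it, the optimal error follows a different formula, which we determine up to $n^{o(1)}$ for $K=O(\log n)$ (Theorem 2). Plain truncation fails at every order once $\xi_n$ reaches about $\log4/\log n$ (Theorem 3).

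The closest earlier work measures the first-order information in moments by projecting the score onto polynomials (Kagan, 1976; Jarrett, 1984; Carron, 2011). We use the same projection idea, but two difficulties arise. First, two moments are already first-order efficient in our regime. We must bound a much smaller error for arbitrary nonlinear functions of a growing number of moments. Second, polynomials of high degree have their population mass where the sample has no observations. Angeletti, Bertin, and Abry (2011) study this effect for a single sample moment. Here it allows an estimator to beat the bound that the population projection suggests.

To handle the first difficulty, we change the residual score while leaving the joint law of the moments almost unchanged. The argument uses splitting and integration by parts, as in Bally and Caramellino (2016). To handle the second, we approximate the score only on the range of the sample. This leads to an extremal problem related to the incomplete polynomials of Lorentz (1977), which we treat by the methods of Saff and Totik (1997). Theorem 3 is a statistical counterpart of the optimal truncation of divergent series (Boyd, 1999).

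Section 2 develops the theory, Section 3 gives worked examples, and Section 4 discusses limitations. The appendices contain the technical lemmas.

## 2 Theory and Construction

### 2.1 Setup

Let $X_1,\ldots,X_n$ be iid with survival function $(1+\xi_n(x-\mu)/\sigma)^{-1/\xi_n}$ for $x\ge\mu$, where $\mu$ and $\sigma$ are fixed. We assume throughout that
$$
\xi_n\to0,\qquad \xi_n\ge n^{-\gamma}\ \text{ for some }\gamma<\tfrac12,\tag{3}
$$
and, except in Theorem 3, that $2\le K_n=O(\log n)$. We usually write $\xi=\xi_n$, $\beta=1/\xi$, and $K=K_n$. Set $Y_i=X_i-X_{(1)}$, $P_nf=n^{-1}\sum_if(Y_i)$, and $M_j=P_nx^j$. Let $\mathcal P_K$ be the space of polynomials of degree at most $K$.

**Definition 1.** A *$K$-moment estimator* is any measurable function of $(X_{(1)},M_1,\ldots,M_K)$. The function may depend on $n$. In our lower bounds, it may even depend on the true parameter.

For a candidate scale and shape $\theta=(s,\eta)$, put $y=\eta x/s$. The score $\psi_\theta$ has coordinates
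$$
\psi_{1,\theta}=\frac1{s\eta}\Big(1-\frac{1+\eta}{1+y}\Big),\qquad
\psi_{2,\theta}=\frac1{\eta^2}\Big(\log(1+y)+\frac{1+\eta}{1+y}-1-\eta\Big).\tag{4}
$$
Let $Q_n(\theta)=P_n\psi_\theta$ and $\theta_n=(\sigma,\xi_n)$. By the MLE we mean an estimator $\hat\theta_n=\theta_n+O_{\mathbb P}(n^{-1/2})$ that solves $Q_n=0$ with probability tending to one. Teplitsky and Zimmerman (2026, Proposition D.1) show that the likelihood maximizer over $0\le\eta\le\bar\xi$, for fixed $0<\bar\xi<1/6$, has these properties. Estimators are defined arbitrarily on events of vanishing probability.

Given $X_{(1)}=\mu+d$, the $n-1$ nonzero excesses are iid GPD with scale $\sigma+\xi d$ and shape $\xi$. Replacing this scale by $\sigma$ costs $O(d^2)$ in squared Hellinger distance per observation, and $d=O_{\mathbb P}(1/n)$. Up to $o(1)$ in total variation, we may therefore take these excesses to be independent of $X_{(1)}$ and iid with parameter $\theta_n$.

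In proofs we rescale so that $\sigma=1$. The excesses then have law $P$ with density $p(x)=(1+\xi x)^{-\beta-1}$. We write $\|f\|$ for the $L^2(P)$ norm of a function, and $\mathbb G_nf=n^{-1/2}\sum_{Y_i>0}(f(Y_i)-Pf)$.

The log density equals $-\log s-(1+\eta)\int_0^{x/s}(1+\eta u)^{-1}du$. Each of its partial derivatives in $\theta$ is therefore bounded by a polynomial in $x$, uniformly for $1/2\le s\le2$ and $0\le\eta\le1$. Also, each moment of $P$ converges to that of $\mathrm{Exp}(1)$. Hence, uniformly on the ball $\mathcal B_n$ of radius $n^{-1/2}\log n$ about $\theta_n$,
$$
\nabla Q_n=-\mathcal I_0+o_{\mathbb P}(1),\qquad \nabla^2Q_n=O_{\mathbb P}(1),\qquad
\mathcal I_0=\begin{pmatrix}1&1\\1&2\end{pmatrix},\tag{5}
$$
and $Q_n(\theta_n)=O_{\mathbb P}(n^{-1/2})$. The same bounds give local asymptotic normality, with limiting score $(x-1,\,x^2/2-x)$. Parameter sequences at distance $O(n^{-1/2})$ from $\theta_n$ thus give mutually contiguous laws.

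We write $A\lessapprox B$ when $A\le n^{o(1)}B$, uniformly in any free variables, and $A\approx B$ when this holds in both directions. The letter $Z$ denotes a standard normal variable.

### 2.2 A Projected Surrogate Equation

For $L>0$, let $J_L=[0,x_L]$, where $x_L=(e^{\xi L}-1)/\xi$, so that $P(J_L^c)=e^{-L}$. Let $\Pi_L$ be the orthogonal projection onto $\mathcal P_K$ in $L^2(J_L,P)$. The same quantile interval and projection can be formed under any other parameter value, which we call the *center*. Our estimator $\tilde\theta_n$ is constructed in three stages:

1. *Choose the center.* Round the estimator $\theta^\circ=(\sigma^\circ,\xi^\circ)$ in (1) to the grid $n^{-1/2}\mathbb Z^2$.
2. *Project the score.* With this center and $L_+=\log n+\log\log n$, form the surrogate $\theta\mapsto P_n\Pi_{L_+}\psi_\theta$.
3. *Solve the surrogate.* Take $\lceil\log_2(3K)\rceil$ Newton steps from the center.

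This is a $K$-moment estimator that does not use the true parameter. The rounding is Le Cam's discretization device (van der Vaart, 1998, Section 5.7).

The error is governed by the residuals
$$
r_{\theta,L}=(\psi_\theta-\Pi_L\psi_\theta)1_{J_L},\qquad r_L=r_{\theta_n,L}=(r_{1,L},r_{2,L}).
$$
To describe their size, let $w(x)=(1+\xi x)^{-\beta/2}$ and $|f|_L=\sup_{J_L}|f|w$, and define
$$
\rho=\min\Big\{K\xi,\ \frac{1-e^{-\xi L/2}}2\Big\},\qquad
\varepsilon(L)=\beta\rho^K(1-\rho)^{\beta-K}.
$$
Let $\mathcal D_n$ be the complex polydisc of radius $\xi/(10K)$ about $\theta_n$. For $L\asymp\log n$, Lemma A.2 gives
$$
\sup_{\theta\in\mathcal D_n}|r_{\theta,L}|_L\approx\|r_L\|\approx\varepsilon(L).\tag{6}
$$
Since $2\xi\le\rho\le\min\{K\xi,1/2\}$ for large $n$,
$$
e^{-2K}\xi^{K-1}\le\varepsilon(L)\le4K^2\xi.\tag{7}
$$
Moreover, $\log\rho$ is 1-Lipschitz in each of $\log L$ and $\log\xi$. Differentiation then shows that
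$$
\log\varepsilon(L)\text{ is }O(K)\text{-Lipschitz in each of }\log L\text{ and }\log\xi.\tag{8}
$$

We first compare the exact and surrogate roots when the center is the true parameter.

**Proposition 1.** Let $L\asymp\log n$. Let $\bar\theta_L$ be obtained by $\lceil\log_2(3K)\rceil$ Newton steps from $\theta_n$ for $\tilde Q_n(\theta)=Q_n(\theta)-P_nr_{\theta,L}$. Then
$$
\sqrt n(\hat\theta_n-\bar\theta_L)=\mathcal I_0^{-1}\mathbb G_nr_L+o_{\mathbb P}(\|r_L\|).
$$

*Proof.* The map $\theta\mapsto P_nr_{\theta,L}$ is holomorphic on $\mathcal D_n$, and $Pr_{\theta,L}=0$. By (6) and Lemma A.1, its expected modulus is $\lessapprox\varepsilon(L)/\sqrt n$. Here the zero excess contributes only $\lessapprox\varepsilon(L)/n$.

By Cauchy's formula, its derivatives of order $j=1,2$ are $O_{\mathbb P}(n^{-1/2+o(1)}\xi^{-j}\varepsilon(L))$, uniformly on $\mathcal B_n$. These are $o_{\mathbb P}(1)$ by (3) and (7), so $\tilde Q_n$ also satisfies (5). The bound for $j=1$ further gives
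$$
\sqrt n\,P_nr_{\hat\theta_n,L}=\mathbb G_nr_L+o_{\mathbb P}(\|r_L\|).
$$

We have $\tilde Q_n(\theta_n)=O_{\mathbb P}(n^{-1/2})$, and each Newton step squares the size of $\tilde Q_n$, up to a common $O_{\mathbb P}(1)$ factor. With probability tending to one, the iterates stay in $\mathcal B_n$ and this size is at most $n^{-2^j/3}$ after $j$ steps. Thus $\|\tilde Q_n(\bar\theta_L)\|\le n^{-K}$, which is $o(\|r_L\|/\sqrt n)$ by (6) and (7). Finally,
$$
-P_nr_{\hat\theta_n,L}-\tilde Q_n(\bar\theta_L)=\tilde Q_n(\hat\theta_n)-\tilde Q_n(\bar\theta_L)=-(\mathcal I_0+o_{\mathbb P}(1))(\hat\theta_n-\bar\theta_L),
$$
which proves the claim. ∎

### 2.3 Asymptotic Independence of the Residual

Next we show that the moments cannot predict $\mathbb G_nr_L$, even when the largest observations are also revealed. Let $\mathcal T_L$ consist of $X_{(1)}$, the moments $M_1,\ldots,M_K$, and all excesses outside $J_L$. Note that $\bar\theta_L$ is a function of $\mathcal T_L$.

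**Proposition 2.** Fix $0<\delta<1$ and let $L=(1-\delta)\log n$. Suppose that $g=g_n$ vanishes outside $J_L$, is orthogonal to $\mathcal P_K$, and satisfies $\|g\|=1$ and $|g|_L\lessapprox1$. Then $\mathbb G_ng\xrightarrow{d}Z$. Moreover, for all measurable functions $T_n$ of $\mathcal T_L$ and all $x>0$,
$$
\limsup_n\mathbb P(|\mathbb G_ng-T_n|\le x)\le\mathbb P(|Z|\le x).
$$

*Proof.* We have $\sup|g|\lessapprox n^{(1-\delta)/2}$, so the Lindeberg condition holds. Fix $u\in\mathbb R$. Reserve $n_0=\lfloor n/\log n\rfloor$ of the nonzero excesses, and change the law of the others to $P'=(1+ug/\sqrt n)P$. The log likelihood ratio is $u\mathbb G_ng-u^2/2+o_{\mathbb P}(1)$. We claim that the law of $\mathcal T_L$ changes by $o(1)$ in total variation.

Couple each changed excess $Y_i'$ maximally with $Y_i$. The two can differ only when both lie in $J_L$. For $q\in\mathcal P_K$, put $\Delta(q)=\sum_i(q(Y_i')-q(Y_i))$. This has mean zero by orthogonality, and
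$$
\mathbb E\Delta(q)^2\le2n\int q^2\,|dP'-dP|\lessapprox n^{1-\delta/2}\|q1_{J_L}\|^2.
$$
Summing over an orthonormal basis of $\mathcal P_K\subset L^2(J_L,P)$ shows that the norm of the functional $\Delta$ satisfies
$$
\mathbb E\|\Delta\|\lessapprox n^{1/2-\delta/4}.\tag{9}
$$

We now show that the reserved observations mask this change. Choose $x_1,\ldots,x_K\in J_L$ to maximize $\prod_{i<j}|x_i-x_j|\prod_jw(x_j)$. Their Lagrange polynomials satisfy $|\ell_j|_L\le w(x_j)$. By Lemma A.1, $qw$ is $5K^2|q|_L$-Lipschitz on $J_L$ for $q\in\mathcal P_K$. Taking $q=\ell_j$ shows that the nodes are at least $1/(5K^2)$ apart.

Choose intervals $C_j\subset J_L$ of length $h=(\log n)^{-4}$ with $x_j\in C_j$. For $z\in\prod_jC_j$ and $q\in\mathcal P_{K-1}$,
$$
|q|_L\le K\max_j|qw|(x_j)\le K\max_j|qw|(z_j)+5K^3h|q|_L.
$$
Since $K^3h\to0$, the Lagrange polynomials for $z$ satisfy $|\ell_j^z|_L\le2Kw(z_j)$. Because $w$ is decreasing, integration from zero increases $|\cdot|_L$ by at most the factor $x_L\lessapprox1$. Therefore
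$$
\Big|\Delta\Big(\int_0^{x}\ell_j^z\Big)\Big|\lessapprox\|\Delta\|\,w(x_j).\tag{10}
$$

Let $b_j$ be the density on $C_j$ defined in Lemma B.1. Write $P$ as a mixture in which $b_j$ has weight $\frac h2\min_{C_j}p\approx w(x_j)^2\ge n^{\delta-1}$. Generate the reserved observations from this mixture. By Chebyshev's inequality, with probability tending to one, each $b_j$ is used $m_j\approx nw(x_j)^2$ times.

Condition on the mixture labels, the coupled pairs, and all observations not drawn from some $b_j$. This fixes $\Delta$ and the excesses outside $J_L$. By Lemma B.1 and (10), the conditional total variation distance is $\lessapprox\|\Delta\|/\sqrt n$. The claim follows from (9).

Along any subsequence, pass to a further one on which $(\mathbb G_ng,T_n)$ converges in law to $(Z,T)$ in $\mathbb R\times[-\infty,\infty]$. The likelihood ratios are uniformly integrable, since they and their limit have mean one. The claim therefore gives
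$$
\mathbb E\big[e^{uZ-u^2/2}\varphi(T)\big]=\mathbb E\varphi(T)
$$
for every real $u$ and continuous $\varphi$. Thus $Z$ and $T$ are independent, and $\mathbb P(|Z-T|\le x)\le\mathbb P(|Z|\le x)$. The portmanteau theorem completes the proof. ∎

### 2.4 Optimal Accuracy

Define, whenever the denominators are positive,
$$
c_k=\prod_{j=1}^k\frac{j\xi}{1-j\xi},\qquad v_n=K^2c_{K-1},\qquad K_n^*=\frac{1-n^{-\xi/2}}{2\xi}.
$$
Since $K_n^*\to\infty$, our first theorem covers every fixed $K\ge2$.

**Theorem 1.** Assume (3), and suppose that $2\le K\le(1-\delta)K_n^*$ for some fixed $\delta>0$. Then
$$
\frac{\sqrt n}{v_n}(\tilde\theta_n-\hat\theta_n)\xrightarrow{d}(-\sigma,1)Z.
$$
Conversely, every $K$-moment estimator $\check\xi_n$ satisfies, for all $x>0$,
$$
\limsup_n\mathbb P\big(\sqrt n\,|\check\xi_n-\hat\xi_n|\le xv_n\big)\le\mathbb P(|Z|\le x).
$$

*Proof.* Take $L=(1-\delta/4)\log n$ and $g=r_{2,L}/\|r_{2,L}\|$. Proposition 1 and Lemma A.3 give
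$$
\frac{\sqrt n}{v_n}(\hat\theta_n-\bar\theta_L)=(-1,1)\,\mathbb G_ng+o_{\mathbb P}(1).\tag{11}
$$
By Lemma A.2, $|g|_L\lessapprox1$. The lower bound follows from Proposition 2 with $T_n=\sqrt n(\check\xi_n-\bar\xi_L)/v_n$.

By Lemma A.3, (11) also holds for $\bar\theta_{L_+}$, with the same $g$. All excesses lie in $J_{L_+}$ with probability at least $1-1/\log n$. On that event, $\bar\theta_{L_+}$ is the output of our construction with center $\theta_n$.

It remains to allow for the random center. Let $\theta_n'=\theta_n+O(n^{-1/2})$ be a deterministic sequence of grid points. It satisfies our assumptions after a small change of $\gamma$ and $\delta$. Its value of $v_n$ is asymptotic to the original one, since $\xi_n'/\xi_n=1+o(1/K)$. Under $\theta_n'$, the construction centered at $\theta_n'$ therefore satisfies (11), with the corresponding $g$.

Because $g\perp\mathcal P_2$, the variable $\mathbb G_ng$ is asymptotically independent of $(\mathbb G_nx,\mathbb G_nx^2)$. Up to $o_{\mathbb P}(1)$, this pair determines both $\sqrt n(\theta^\circ-\theta_n')$ and the log likelihood ratio of $\theta_n$ to $\theta_n'$. By Le Cam's third lemma, under $\theta_n$ the normalized error has the stated limit and is asymptotically independent of the event that $\theta_n'$ is selected. Boundedly many grid points account for all but an arbitrarily small probability, and summing over them proves the result. ∎

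Without the restriction on $K/K_n^*$, the optimal error involves the range of the sample.

**Theorem 2.** Assume (3) and $2\le K=O(\log n)$. Set
$$
\varepsilon_n=\xi^{-1}\rho_n^K(1-\rho_n)^{1/\xi-K},\qquad \rho_n=\xi\min\{K,K_n^*\}.
$$
For every $a>0$ and every $K$-moment estimator $\check\theta_n$,
$$
\mathbb P\big(\|\tilde\theta_n-\hat\theta_n\|\le n^{-1/2+a}\varepsilon_n\big)\to1
\quad\text{and}\quad
\mathbb P\big(\|\check\theta_n-\hat\theta_n\|\le n^{-1/2-a}\varepsilon_n\big)\to0.
$$

*Proof.* Note that $\varepsilon_n=\varepsilon(\log n)$. By (8), it changes by a factor $n^{o(1)}$ if we replace $\log n$ by $L_+$, or $\xi$ by $\xi+O(n^{-1/2})$. Proposition 1 and (6) thus give the upper bound for each deterministic center $\theta_n'=\theta_n+O(n^{-1/2})$, under the law of that center. Contiguity and a union bound over grid points transfer it to $\tilde\theta_n$.

For the lower bound, take $L=(1-\delta)\log n$. By (6) and (8), a small enough $\delta>0$ gives $\|r_L\|\ge n^{-a/2}\varepsilon_n$ for large $n$. Let $g$ be the coordinate of $\mathcal I_0^{-1}r_L$ with the larger norm, divided by that norm. Propositions 1 and 2 show that the corresponding coordinate of $\check\theta_n-\hat\theta_n$ has vanishing probability of lying in any deterministic interval of length $o(\|r_L\|/\sqrt n)$. ∎

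*Remark.* The order $K_n^*$ marks a real transition. Stirling's formula gives
$$
c_K\asymp\sqrt K\,(K\xi)^K(1-K\xi)^{\beta-K}\qquad(K\le2\beta/3).\tag{12}
$$
Suppose that $\xi\log n=O(1)$, so that $K_n^*\asymp\log n$, and that $(1+\delta)K_n^*\le K<\beta/2$. The first $K$ sample moments then have finite variance, and the population residual of the score has norm asymptotic to $v_n$ by Lemma A.3. Nevertheless,
$$
\log\frac{v_n}{\varepsilon_n}+o(\log n)=\int_{K_n^*}^K\frac{K-u}{u(1-\xi u)}\,du\ge\frac{(K-K_n^*)^2}{2K}.
$$
Thus $\tilde\theta_n$ beats the error $v_n/\sqrt n$ by a power of $n$.

## 3 Worked Examples

The first two examples use the following expansions. With $t=x/s$ and $k$ fixed,
$$
s\psi_{1,\theta}=(t-1)\sum_{j=0}^{k-1}(-\eta t)^j+O(\eta^k),\qquad
\psi_{2,\theta}=\sum_{j=1}^k(-\eta)^{j-1}\Big(\frac{j\,t^{j+1}}{j+1}-t^j\Big)+O(\eta^k).\tag{13}
$$
Each remainder is $\eta^k$ times a function that, with its first derivatives in $\theta$, is bounded by a polynomial in $x$. Let $\mathcal L_j$ be the Laguerre polynomials, which are orthonormal under $\mathrm{Exp}(1)$.

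### 3.1 Three Moments

For $K=3$ we have $v_n\sim18\xi_n^2$, and a rational function of the moments attains the bound.

**Proposition 3.** Assume (3). Define $\xi_n^\dagger$ by (2), and let $\sigma_n^\dagger=\sigma^\circ[1+\xi^\circ(4-26\xi^\circ)D]$. Then $\theta_n^\dagger=(\sigma_n^\dagger,\xi_n^\dagger)$ satisfies
$$
\frac{\sqrt n}{18\xi_n^2}(\theta_n^\dagger-\hat\theta_n)\xrightarrow{d}(-\sigma,1)Z.
$$

*Proof.* Write $(s,\eta)=\theta^\circ=\theta_n+O_{\mathbb P}(n^{-1/2})$, so that $\eta/\xi\to1$ in probability. Let $\nu=P_n-P_{\theta^\circ}$, where $P_\theta$ is the GPD law with parameter $\theta$. Then $\nu$ annihilates $\mathcal P_2$, and $\nu t^3=6(1+6\eta+O(\eta^2))D$. By the mean value theorem, $\nu$ assigns the value $O_{\mathbb P}(n^{-1/2})$ to each power of $t$ and to each remainder function in (13).

Take $k=3$ in (13), and use $18\mathcal L_4(t)=\frac34t^4-12t^3$ modulo $\mathcal P_2$. This gives
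$$
Q_n(\theta^\circ)=\nu\psi_{\theta^\circ}=\begin{pmatrix}6\eta^2D/s\\-(4\eta-42\eta^2)D+18\eta^2\nu\mathcal L_4(t)\end{pmatrix}+O_{\mathbb P}\Big(\frac{\xi^3}{\sqrt n}\Big).
$$
Expanding the likelihood equation gives $\hat\theta_n-\theta^\circ=(\mathcal I(\theta^\circ)^{-1}+O_{\mathbb P}(n^{-1/2}))Q_n(\theta^\circ)$, where the inverse Fisher information is
$$
\mathcal I(\theta^\circ)^{-1}=(1+\eta)\begin{pmatrix}2s^2&-s\\-s&1+\eta\end{pmatrix}.
$$
Through order $\eta^2$, the terms in $D$ equal $\theta_n^\dagger-\theta^\circ$. Since $\xi/n=o(\xi^2/\sqrt n)$,
$$
\hat\theta_n-\theta_n^\dagger=18\xi^2(-1,1)\,\nu\mathcal L_4(t)+o_{\mathbb P}(\xi^2/\sqrt n).
$$
The gradient of $\theta\mapsto(P_n-P_\theta)\mathcal L_4(x/s)$ is $o_{\mathbb P}(1)$ on $\mathcal B_n$, because $\mathcal L_4$ is orthogonal to the limiting score. Hence $\sqrt n\,\nu\mathcal L_4(t)=\mathbb G_n\mathcal L_4+o_{\mathbb P}(1)\xrightarrow{d}Z$. ∎

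### 3.2 Other Sample Averages

One might try to do better by averaging functions other than powers. Among fixed smooth functions of polynomial growth, the powers span the only optimal space.

**Corollary 1.** Assume (3). Fix $K\ge2$ and functions $f_1,\ldots,f_K\in C^2[0,\infty)$ of polynomial growth, and suppose that $F=\operatorname{span}\{1,f_1,\ldots,f_K\}\ne\mathcal P_K$. Then every measurable function $\check\theta_n$ of $(X_{(1)},P_nf_1,\ldots,P_nf_K)$ satisfies
$$
\sqrt n\,\xi_n^{1-K}\|\check\theta_n-\hat\theta_n\|\to\infty\quad\text{in probability}.
$$

*Proof.* Let $k<K$ be the largest integer with $\mathcal P_k\subset F$. We first claim that some coordinate of $\hat\theta_n$ equals a function of the given averages plus $a_n(\mathbb G_nq+o_{\mathbb P}(1))/\sqrt n$, where $q\notin F$ is a polynomial and $a_n/\xi^{K-1}\to\infty$.

If $k\le1$, use the first-order expansion of the MLE with $a_n=1$. The limiting score and the constants span $\mathcal P_2\not\subset F$.

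If $k\ge2$, use (11) for $k$ moments and $L_+$, with $a_n=k\,k!\,\xi^{k-1}$. By (13), modulo $\mathcal P_k$ the shape score is $a_n(\mathcal L_{k+1}+o(1))$ in $L^2(P)$. Convergence of moments and Lemma A.3 then give $\|g-\mathcal L_{k+1}\|\to0$, so we may take $q=\mathcal L_{k+1}$.

Let $\mathbf f$ list a basis of $F$ modulo constants, followed by $q$, and let $d$ be its length. Then $\mathbb G_n\mathbf f$ has a nonsingular normal limit. The derivatives of its coordinates are linearly independent, so the matrix $[\mathbf f'(z_1)\cdots\mathbf f'(z_d)]$ is invertible on some fixed small box.

The proof of Lemma B.1 applies on this box, with $V(z)$ equal to the inverse matrix applied to $\Delta$. Splitting $P$ as in Proposition 2, now with $m_j\asymp n$, gives
$$
d_{\mathrm{TV}}(\mathbb G_n\mathbf f+u,\mathbb G_n\mathbf f)\le C\|u\|+o(1)
$$
uniformly in $u$. Adding independent normal noise of size $\tau$ thus changes the law by $O(\tau)+o(1)$. The smoothed laws converge in total variation, so $\mathbb G_n\mathbf f$ does too. In the limit, its last coordinate has positive conditional variance given the others. No function of the averages can therefore approximate $\mathbb G_nq$ within $o(1)$ with nonvanishing probability. ∎

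### 3.3 Truncation at Arbitrary Order

Teplitsky and Zimmerman (2026) write the likelihood equations as
$$
\mathbf q_n(\theta)=P_n\begin{pmatrix}\eta^{-1}\log(1+y)-1\\ \psi_{2,\theta}\end{pmatrix}=\begin{pmatrix}s&\eta\\0&1\end{pmatrix}Q_n(\theta)=0.
$$
Let $\tilde{\mathbf q}_{n,K}$ be the Taylor polynomial of $\mathbf q_n$ of degree $K-2$ in $\eta$ at zero. It uses $K$ moments, and their surrogate is the case $K=3$. We now allow every $K\ge2$.

**Theorem 3.** Assume (3), and let $\chi_n=n\xi_n^{-5}4^{-1/\xi_n}$.

1. Suppose that $\chi_n\to0$, and take $K=\lceil\log n/\log16\rceil$. With probability tending to one, $\tilde{\mathbf q}_{n,K}$ has a root, and the root nearest to $\theta^\circ$ equals $\hat\theta_n+o_{\mathbb P}(n^{-1/2})$.
2. Suppose that $\liminf\chi_n>0$. There is a constant $c>0$ such that, with probability tending to one, every root $\theta$ of every $\tilde{\mathbf q}_{n,K}$, $K\ge2$, satisfies
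$$
\sqrt n\,\|\theta-\hat\theta_n\|\ge c\min\{\sqrt{\chi_n},\log n\}.
$$

Part 2 also holds along subsequences, so $\chi_n\to0$ is necessary and sufficient for equivalence on the $\sqrt n$ scale.

*Proof.* Summing geometric series gives $\mathbf q_n-\tilde{\mathbf q}_{n,K}=(-1)^{K-1}P_nR$, where
$$
R_1=\frac1\eta\int_0^y\frac{u^{K-1}}{1+u}\,du,\qquad
R_2=\frac1{\eta^2}\Big(\frac{y^{K+1}}{1+y}-\int_0^y\frac{u^K}{1+u}\,du\Big)-\frac{y^K}{\eta(1+y)}.
$$
The integral in $R_2$ lies between $0$ and $y^{K+1}/(K(1+y))$. By (5), $\nabla\mathbf q_n=-\mathcal I_0+o_{\mathbb P}(1)$ on $\mathcal B_n$. With probability tending to one, every surrogate root $\theta\in\mathcal B_n$ therefore satisfies
$$
\|\theta-\hat\theta_n\|\asymp\|P_nR\|.\tag{14}
$$
Put $y_0=\xi x$. On $\mathcal B_n$ we have $y/y_0=1+O(n^{\gamma-1/2}\log n)$.

For part 1, let $\beta_0$ be the large solution of $n\beta_0^54^{-\beta_0}=1$. Then $K=\beta_0/2+O(\log\beta_0)$, and $\chi_n\to0$ means that $\beta-\beta_0\to\infty$. Beta integrals give
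$$
Py_0^K=c_K,\qquad P\frac{y_0^{K+1}}{1+y_0}=\frac{(K+1)c_K}{\beta+1}.
$$
Hence $\sup_{\mathcal B_n}\|P_nR\|=O_{\mathbb P}(\beta Kc_K)$. At $\beta=\beta_0$, (12) shows that $\beta Kc_K\asymp\beta_0^{5/2}2^{-\beta_0}=n^{-1/2}$. Moving from $\beta_0$ to $\beta$ multiplies this quantity by at most $(\beta_0/\beta)^{K-1}\to0$. Thus the supremum is $o_{\mathbb P}(n^{-1/2})$.

With probability tending to one, $\theta\mapsto\theta+\mathcal I_0^{-1}\tilde{\mathbf q}_{n,K}(\theta)$ maps the ball of radius $n^{-1/2}$ about $\hat\theta_n$ into itself. Brouwer's theorem supplies a root. The root nearest to $\theta^\circ$ then lies in $\mathcal B_n$, and (14) proves part 1.

For part 2, we have $n\gtrsim4^\beta/\beta^5$, so $\beta=O(\log n)$ and $y/y_0=1+o(1/\beta)$. With probability tending to one, roots outside $\mathcal B_n$ are at distance at least $\frac12n^{-1/2}\log n$ from $\hat\theta_n$. By (14), it suffices to show that, with probability tending to one,
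$$
\inf_{K\ge2}\ \inf_{\theta\in\mathcal B_n}\|P_nR\|\gtrsim\beta^{5/2}2^{-\beta}.\tag{15}
$$

First suppose that $K\le\beta/4$. Since $n(2/3)^\beta\to\infty$, a fraction of order $(2/3)^\beta$ of the observations have $y_0\ge1/2+1/\beta$. These give $P_nR_1\gtrsim2^{-\beta/4}(2/3)^\beta$. This suffices because $2^{-1/4}\cdot\frac23>\frac12$.

Now suppose that $K>\beta/4$. Considering $y\ge4\eta$ and $y<4\eta$ separately gives
$$
R_2\ge\frac{y^{K+1}}{2\eta^2(1+y)}-\frac{(4\eta)^K}\eta,
$$
and the last term is $o(2^{-\beta})$ uniformly. Let $I_\pm=\{\pm\log y_0\in[\beta^{-1/2},2\beta^{-1/2}]\}$. The first term is $\gtrsim\beta^2y_0^{\beta/2}$ on $I_+$ if $K\ge\beta/2$, and on $I_-$ if $K<\beta/2$. Substituting $y_0=e^u$ gives
$$
P\big[y_0^{\beta/2}1_{I_\pm}\big]\asymp\beta\int_{\beta^{-1/2}}^{2\beta^{-1/2}}(2\cosh(u/2))^{-\beta}du\asymp\sqrt\beta\,2^{-\beta}.
$$
These two functions do not depend on $K$ or $\theta$, and are bounded by $e^{\sqrt\beta}$. Their sample averages have relative variance $O(e^{\sqrt\beta}2^\beta/n)=o(1)$. This proves (15). ∎

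*Remark.* The condition $\chi_n\to0$ is equivalent to $1/\xi_n-\log_4n-5\log_4\log n\to\infty$. At $\xi_n=\log4/\log n$, no truncation is even $\sqrt n$-consistent. With $K=\lceil\log n/\log16\rceil$ moments, however, Theorem 2 has $\rho_n=1/4$. The optimal distance to the MLE is then $n^{-b+o(1)}$, where $b=\frac12+\log_{16}(16/3)=1.103\ldots$

## 4 Discussion

Our results separate the cost of compressing the data from the cost of truncating the equation. With three moments, compression costs $18\xi_n^2/\sqrt n$ in the shape. The $O_{\mathbb P}(\xi_n^2)$ bound for the truncated equation can therefore be improved by a factor of order $\sqrt n$, and no more. Raising the truncation order extends first-order equivalence from $\xi_n\ll n^{-1/4}$ to a logarithmic threshold. Estimator (2) has no such threshold.

The results have some limitations. They are asymptotic, and we have not assessed them by simulation. The general estimator $\tilde\theta_n$ involves one-dimensional integrals, and we give an optimal rational formula only for $K=3$. The lower bounds of Section 2 and Corollary 1 concern summaries chosen in advance, so they do not cover Newton steps on the full likelihood.

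Several questions remain. Theorem 2 does not identify a limiting distribution at or above $K_n^*$, and it does not cover $K\gg\log n$. We also do not treat $\xi_n=O(n^{-1/2})$, where the constraint $\xi\ge0$ affects the MLE.

## A Technical Results for the Projected Score

Unless stated otherwise, $L\asymp\log n$. Then $1\le x_L\le Le^{\xi L}\lessapprox1$, and $p\approx w^2$ on $J_L$.

### A.1 Preliminary Results

**Lemma A.1.** For every $f$, $\|f1_{J_L}\|\lessapprox|f|_L$. For $q\in\mathcal P_K$,
$$
|q|_L\lessapprox\|q1_{J_L}\|\quad\text{and}\quad\sup_{J_L}|(qw)'|\le5K^2|q|_L.
$$

*Proof.* The first bound follows from $p\le w^2$. On a unit interval $I$, the Markov and Nikolskii inequalities give $\sup_I|q'|\le2K^2\sup_I|q|$ and $\sup_I|q|\le(K+1)(\int_Iq^2)^{1/2}$ (Borwein and Erdélyi, 1995). Apply them on unit subintervals of $J_L$, and use $|(\log w)'|\le1/2$. ∎

We next construct the equilibrium measure for the weight $w$. Put $a=\rho/(1-\rho)$ and $x^*=4\beta a/(1-a)^2$. For $|\zeta|\ge1$, write
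$$
x=\frac{x^*}4\Big(2+\zeta+\frac1\zeta\Big),\qquad\text{so that}\qquad 1+\xi x=\frac{(1+a\zeta)(1+a/\zeta)}{(1-a)^2}.
$$
The unit circle maps onto $[0,x^*]$. Since $1+\xi x^*=(1-2\rho)^{-2}$, we have $1\le x^*\le x_L$, with $x^*=x_L$ unless $\rho=K\xi$. Let $\lambda$ be the image, under $\zeta=e^{i\vartheta}$ with $0\le\vartheta\le\pi$, of
$$
\Big(K-\beta\operatorname{Re}\frac{ae^{i\vartheta}}{1+ae^{i\vartheta}}\Big)\frac{d\vartheta}\pi=\Big(K+\beta\sum_{m\ge1}(-a)^m\cos m\vartheta\Big)\frac{d\vartheta}\pi.
$$
The bracket lies between $K-\beta\rho\ge0$ and $2Ke^{\xi L/2}\lessapprox1$. Thus $\lambda$ is a positive measure of mass $K$, and $\lambda(I)\lessapprox|I|^{1/2}$ for intervals $I$.

Let $U(x)=\int\log|x-x'|\,d\lambda(x')$. Integrating the Fourier expansion
$$
\log|x(\zeta)-x(e^{i\vartheta})|=\log\frac{x^*|\zeta|}4-2\sum_{m\ge1}\frac{\operatorname{Re}\zeta^{-m}}m\cos m\vartheta
$$
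gives $U=K\log(x^*|\zeta|/4)+\beta\log|1+a/\zeta|$. Set $\Lambda=K\log(x^*/4)+\beta\log(1-a)$. Evaluating at $|\zeta|=1$ and at $\zeta=-1/a$ yields
$$
U+\log w=\Lambda\ \text{ on }[0,x^*],\qquad e^{\Lambda-U(-\beta)}=a^K(1+a)^{-\beta}=\xi\varepsilon(L).\tag{A.1}
$$
If $\rho=K\xi$, differentiation using $dx/d\log\zeta=\sqrt{x(x-x^*)}$ gives
$$
(U+\log w)'(x)=-\frac{(1-2\rho)\sqrt{1-x^*/x}}{2(1+\xi x)}\qquad(x>x^*).\tag{A.2}
$$
In all cases, therefore, $U+\log w\le\Lambda$ on $J_L$.

### A.2 Size of the Residual

**Lemma A.2.** We have $\sup_{\theta\in\mathcal D_n}|r_{\theta,L}|_L\lessapprox\varepsilon(L)\lessapprox\|r_{2,L}\|$. In particular, (6) holds.

*Proof.* We first choose nodes. The measure $\tilde\lambda=(1-2/K)\lambda+4\,\mathrm{Leb}_{[0,1]}$ has mass $K+2$. There is $1\le A\lessapprox1$ such that $\lambda(I)$ and $\tilde\lambda(I)$ are at most $A|I|^{1/2}$ for all intervals $I$. Let $x_j\ge0$ be the smallest point with $\tilde\lambda([0,x_j])=j$, and put $h=1/(2A^2)$.

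For $0\le\tau\le h$, set $z_j=x_j+\tau$, $j=0,\ldots,K+1$. These nodes lie in $[0,x^*]$ and are at least $2h$ apart. The first three lie in $[0,1]$. Their counting function differs from the distribution function of $\lambda$ by at most $7$. Integration by parts therefore gives
$$
\Big|\sum_j\varphi(z_j)-\int\varphi\,d\lambda\Big|\le7\Big(\sup_{J_L}|\varphi|+\int_{J_L}|\varphi'|\Big).
$$
The right side is $o(\log n)$ for $\varphi(z)=\log(1+\xi z)$, and for $\varphi(z)=\log\max\{|x-z|,h\}$ with $x\in J_L$. Removing the maximum changes the latter integral by $O(A\sqrt h)=O(1)$. Hence
$$
\prod_j\max\{|x-z_j|,h\}\approx e^{U(x)},\qquad\prod_j(1+\xi z_j)\approx\xi^Ke^{U(-\beta)}.\tag{A.3}
$$
Both relations persist when one factor is omitted.

For the upper bound, let $\theta\in\mathcal D_n$ and $b=\eta/s$, so that $|b/\xi-1|\le1/(4K)$. For $0<u\le1$, interpolate $(1+ubx)^{-1}$ at $z_0,\ldots,z_K$. The modulus of the error is
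$$
\Big|\frac1{1+ubx}\prod_{j=0}^K\frac{ub(z_j-x)}{1+ubz_j}\Big|\le Cu\prod_{j=0}^K\frac{\xi|x-z_j|}{1+\xi z_j}\lessapprox\frac{u\,\xi^2\varepsilon(L)}{w(x)}.
$$
The factor $u$ comes from the node $z_0\le1$, and the last step uses (A.1) and (A.3). Also,
$$
\log(1+bx)=\int_0^1\Big(1-\frac1{1+ubx}\Big)\frac{du}u.\tag{A.4}
$$
By (4), the interpolant $q$ of $\psi_\theta$ therefore satisfies $|\psi_\theta-q|_L\lessapprox\varepsilon(L)$. Lemma A.1 gives the same bound for $\Pi_L(\psi_\theta-q)$, and hence for $r_{\theta,L}$.

For the lower bound, let $[f]$ denote the divided difference of $f$ at all $K+2$ nodes. It annihilates $\mathcal P_K$, and
$$
\big[(1+\xi x)^{-1}\big]=\frac{(-\xi)^{K+1}}{\prod_j(1+\xi z_j)}.
$$
By (A.4), the ratio of $[\log(1+\xi x)]$ to this quantity has modulus
$$
\int_0^1\prod_{j=0}^{K+1}\frac{u(1+\xi z_j)}{1+u\xi z_j}\,\frac{du}{u^2}\le(1+\xi)^3\int_0^1u\,du\le\frac23.
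$$
Here each factor is at most $1$, and the first three are at most $u(1+\xi)$. It follows from (4), (A.1), and (A.3) that
$$
\beta e^{-U(-\beta)}\lessapprox|[r_{2,L}]|\le\sum_j\frac{|r_{2,L}(z_j)|}{\prod_{i\ne j}|z_j-z_i|}\lessapprox e^{-\Lambda}\sum_j|r_{2,L}(z_j)|\,w(z_j).
$$
Integrating over $0\le\tau\le h$ gives $\varepsilon(L)\lessapprox\int_{J_L}|r_{2,L}|w\,dx$. The Cauchy–Schwarz inequality completes the proof. ∎

### A.3 The Sharp Constant

**Lemma A.3.** If $2\le K<\beta/2$, the residuals on the whole half-line satisfy $\|r_{2,\infty}\|\sim v_n$ and $\|r_{1,\infty}\|=o(v_n)$. If also $K\le(1-\delta)K_n^*$ and $L\ge(1-\delta/4)\log n$ for some fixed $\delta>0$, then $\|r_L-r_\infty\|=o(v_n)$.

*Proof.* Let $f_u=(1+\xi x)^{-u}$. Then $Pf_uf_t=1/(1+(u+t)\xi)$, and $f_0,f_{-1},\ldots,f_{-K}$ span $\mathcal P_K$. We use Cauchy's determinant formula, as in the proof of the Müntz theorem (Borwein and Erdélyi, 1995, Section 4.2). It shows that the residuals of $f_u$ and $f_t$ have inner product
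$$
\frac{B(u)B(t)}{1+(u+t)\xi},\qquad B(u)=\prod_{j=0}^K\frac{(u+j)\xi}{1+(u-j)\xi}.
$$
With $G=(K+1)(1-K\xi)$, we have $B(0)=0$, $B'(0)=\xi c_K$, and $B(1)=\xi c_KG/(1+\xi)$. Since $\log(1+\xi x)=-\partial_uf_u|_{u=0}$, (4) gives
$$
\|r_{1,\infty}\|^2=\frac{c_K^2G^2}{1+2\xi},\qquad
\|r_{2,\infty}\|^2=\beta^2c_K^2\Big(1-\frac{2G}{1+\xi}+\frac{G^2}{1+2\xi}\Big).
$$
The last bracket is asymptotic to $K^2(1-K\xi)^2$, and $\beta c_KK(1-K\xi)=v_n$. This proves the first assertion.

For the second, let $k=\lfloor(1-\delta/2)K_n^*\rfloor$. We show that polynomials in $\mathcal P_k$ have negligible mass outside $J_L$. Put $L_1=(1-\delta/2)\log n$ and $L_2=(1-\delta/3)\log n$. Construct $U$ with $(k,L_1)$ in place of $(K,L)$. Concavity of $1-e^{-u}$ gives $\rho=k\xi$, and $1-2\rho\ge\delta/2$.

For $q\in\mathcal P_k$, the function $\log|q|-U$ is subharmonic off $[0,x^*]$ and bounded above at infinity. The maximum principle, (A.1), and Lemma A.1 give
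$$
|q|w\lessapprox\|q\|\,e^{U+\log w-\Lambda}\quad\text{on }[0,\infty).
$$
For $x\ge x_{L_2}$, convexity of $L\mapsto x_L$ gives $x^*/x\le L_1/L_2<1$. Write $W=\beta\log(1+\xi x)$. By (A.2), the exponent is at most $-c(W-L_2)$ for $W\ge L_2$, where $c>0$ depends only on $\delta$. Since $dP=w^2\,dW$, we obtain $\|q1_{J_L^c}\|=o(\|q\|)$ uniformly over $\mathcal P_k$.

By the first assertion, the distance from $\psi_{2,\theta_n}$ to $\mathcal P_k$ is asymptotic to
$$
k^2c_{k-1}\le k^2\Big(\frac{2-\delta}{2+\delta}\Big)^{k-K}v_n=o(v_n),
$$
because $k-K\ge\delta K_n^*/2-1$. Thus $\psi_{2,\theta_n}-\Pi_L\psi_{2,\theta_n}$ is within $o(v_n)$ of a member of $\mathcal P_k$, and its norm is at least $\|r_{2,\infty}\|$. Restricting it to $J_L$ gives $\|r_{2,L}\|\ge(1-o(1))v_n$.

Finally, $r_\infty-r_L$ is a polynomial of degree at most $K$ on $J_L$, so it is orthogonal to $r_L$. Hence $\|r_\infty-r_L\|^2=\|r_\infty\|^2-\|r_L\|^2=o(v_n^2)$. ∎

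## B Translations of Power Sums

**Lemma B.1.** Let $C_1,\ldots,C_K$ be intervals of length $h$ at mutual distance at least $h$. Let $b_j$ be the density $(2/h)\sin^2(\pi(x-\min C_j)/h)$ on $C_j$. Let $S$ be the vector of the first $K$ power sums of independent variables, of which $m_j\ge1$ have density $b_j$.

Let $\Delta$ be a linear functional on $\mathcal P_K$ with $\Delta(1)=0$, identified with the vector $(\Delta(x),\ldots,\Delta(x^K))$. For $z\in\prod_jC_j$, let $\ell_j^z$ be the Lagrange polynomials, and put $V_j(z)=\Delta(\int_0^x\ell_j^z)$. Then
$$
d_{\mathrm{TV}}(S+\Delta,S)\le\frac{2\pi+K}h\sum_{j=1}^K\frac{\sup|V_j|}{\sqrt{m_j}}.
$$

*Proof.* Lagrange interpolation of $q'$ gives $\Delta(q)=\sum_jV_j(z)q'(z_j)$ for $q\in\mathcal P_K$. Differentiating $\ell_j^z$ in $z_j$ gives
$$
D_j(z):=\frac{\partial_{z_j}(b_j(z_j)V_j(z))}{b_j(z_j)}=V_j(z)\Big(\frac{b_j'(z_j)}{b_j(z_j)}-\sum_{i\ne j}\frac1{z_j-z_i}\Big).
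$$
Given the other coordinates, $D_j$ has mean zero under $b_j$. Its $L^2$ norm is at most $(2\pi+K)\sup|V_j|/h$, since $\int(b_j')^2/b_j=4\pi^2/h^2$.

Select one variable from each of the $K$ groups, and call the resulting vector $z$. Let $\varphi$ be smooth and bounded, with bounded gradient. Integration by parts in the selected variables gives
$$
\mathbb E[\Delta\cdot\nabla\varphi(S)]=-\sum_j\mathbb E[\varphi(S)D_j(z)].
$$
Average this identity over all selections. In the $j$th term, average first over the choice from group $j$. This is an average of $m_j$ conditionally independent centered variables. Therefore
$$
|\mathbb E[\Delta\cdot\nabla\varphi(S)]|\le\sup|\varphi|\,\frac{2\pi+K}h\sum_j\frac{\sup|V_j|}{\sqrt{m_j}}.
$$
Apply this to $\varphi(\cdot+t\Delta)$, integrate over $0\le t\le1$, and take the supremum over $|\varphi|\le1$. ∎
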